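# Protecting a Target Without Colliding: Convex Hulls and Curvature Flow in Equal-Speed Pursuit with Point Capture

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of pursuers protects a target from an equally fast evader, with point capture. The classical solutions of such games allow the pursuers to collide. Here they must stay a distance $s>0$ apart. They use nonanticipative strategies and may choose their number and initial positions. For every closed target in $\mathbb R^n$ and every $s$, we solve the Game of Kind outside an explicit null set: the team protects a hull of the target made of convex pieces at mutual distance at least $s/2$. No such team confines the evader to a bounded region. For a bounded convex region, the longest delay it can impose is $(U+o(1))/\sqrt s$ as $s\to0$, where $U$ is the generalized arrival time of the flow whose speed is the square root of the largest principal curvature. For a plane in 3-D, three pursuers in a nondegenerate position retain the known Value up to $O(s)$, but no finite team using continuous state feedback can both protect the plane and stay separated.

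## I. Introduction

Reach-avoid games ask whether a team of pursuers can keep an evader from a target. For simple motion, the standard approach goes back to Isaacs [1]. One intersects the target with the evader's dominance region, the set of points it reaches before every pursuer. This approach is now well understood for faster pursuers [2], [3]. For pursuers at least as fast as the evader, Zhao and Ji [4] prove that it decides the game for every closed target. Ivanov and Koshkin [5] show that, for convex targets and positive capture radii, it survives time discretization.

Garcia, Weintraub, Casbeer, and Pachter [6] applied the approach to three pursuers that protect a plane in 3-D, with equal speeds and point capture. Their Value is the height of the point equidistant from the four players, and they ask how other targets can be protected and by how many pursuers. Under their optimal strategies, all three pursuers arrive at that point at the same instant, so optimal play ends in a collision of the whole team. Real vehicles must keep a minimum separation, which is often enforced by filtering a nominal control law [7]. We are not aware of an exact solution of an equal-speed reach-avoid game under this constraint.

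One might expect a small separation $s$ to cause a small loss. We show that it changes the solution. Throughout, speeds are equal and capture means coincidence, except in Corollary 2. In the first two results below, the team chooses its size and its initial positions.

1. *Game of Degree.* The evader leaves every bounded convex region. The best delay, multiplied by $\sqrt s$, converges to the arrival time of a curvature flow (Theorem 1). Where this flow is smooth, the limit solves a second-order equation, whereas the Hamilton-Jacobi-Isaacs equation is of first order.
2. *Game of Kind.* For every closed target and every $s$, the Barrier surface is the boundary of an explicit hull (Theorem 2). For a connected target this is the closed convex hull, which a single pursuer already protects.
3. *The plane.* The three pursuers of [6] can avoid collisions at a cost $O(s)$ in the Value. With continuous state feedback, no finite separated team protects the plane (Theorem 3).

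Several earlier ideas are used. Running perpendicular to the line of sight is Besicovitch's device from the lion and man problem [8], and mirror strategies are a form of parallel pursuit [9]. Kohn and Serfaty [10] obtained motion by curvature from a discrete game of Spencer [11], in which one player may reverse the other's steps. In our game the motion is continuous, and the flow comes from the separation constraint alone. Long mazes built from convex pieces appear in [12] and [13]. The pursuers below form such a maze, but rearrange it during play to attain the exact constant.

Section II states the game. Section III solves the Game of Degree, and Section IV treats the Game of Kind and the plane. Section V gives examples and Section VI concludes.

## II. The Differential Game with Separated Pursuers

The evader $E$ and the pursuers $P_i$ move in $\mathbb R^n$, $n\ge2$, with speed at most one. The team is finite or countable. Capture occurs when $P_i=E$ for some $i$. The target $G$ is a nonempty closed set. The evader wins if it reaches $G$ strictly before capture. Every other outcome, including non-termination, is a win for the pursuers.

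A *strategy* of the team specifies initial positions $P_i(0)\ne E(0)$ and assigns pursuer paths to each evader path. It is nonanticipative: the pursuers' paths on $[0,t]$ depend only on the evader's path on $[0,t]$. The strategy is *separated* if
$$|P_i(t)-P_j(t)|\ge s\qquad(i\ne j,\ t\ge0)$$
for every evader path. Imposing this after the game has ended costs nothing, since the pursuers may then stop. We write
$$\sigma=s/2 .$$

The Value of the Game of Degree is
$$T_s(x)=\sup_{\text{separated strategies}}\ \inf_{E(\cdot):\,E(0)=x}\ \{\text{time at which the evader wins}\},$$
where the time is $+\infty$ if the evader does not win. The supremum includes the size and initial placement of the team. On $G$ we have $T_s=0$.

It is convenient to describe each pursuer by the *midpoint* $m_i=(P_i+E)/2$. Separation means that the midpoints are at least $\sigma$ apart, and capture means $m_i=E$.

**Lemma 1.** *A pursuer can realize either of the following motions of its midpoint:*

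*(a) $m=\pi(E)$, where $\pi$ is the nearest-point projection onto a closed convex set;*

*(b) $\dot m=A\dot E$, where $A$ is symmetric and $0\preceq A\preceq I$. In particular, $m$ can stay at rest.*

*Proof.* We check that $P=2m-E$ has speed at most one. In (a), the standard inequality $|\pi x-\pi y|^2\le(\pi x-\pi y)\cdot(x-y)$ shows that $2\pi-I$ is 1-Lipschitz. In (b), $\|2A-I\|\le1$. $\square$

## III. Optimal Strategies

In this section $\Omega$ is a bounded open convex set and $G=\mathbb R^n\setminus\Omega$. We write $\kappa$ for the largest principal curvature of a convex surface, and
$$F(\rho)=\tfrac23\rho^{3/2}.$$

**Definition 1.** A *fast contraction* of duration $\tau$ is a family of compact convex bodies $K_t$, $0\le t\le\tau$, whose boundaries are smooth, have positive principal curvatures, depend smoothly on $t$, and move inward with normal speed at least $\sqrt\kappa$. For $x\in\Omega$, the *arrival time* $U(x)$ is the supremum of the durations of fast contractions with $K_0\subset\Omega$ and $x\in\operatorname{int}K_\tau$.

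**Theorem 1.** *Let $x\in\Omega$. Then $T_s(x)<\infty$ for every $s>0$, and*
$$\lim_{s\to0}\sqrt s\,T_s(x)=U(x).$$
*Teams of $O(s^{-n})$ pursuers suffice to attain the limit. If $\Omega$ is the ball of radius $R$ about the origin, then*
$$U(x)=\tfrac23\big(R^{3/2}-|x|^{3/2}\big),\qquad T_s(x)\le \frac{U(x)}{\sqrt s}+2R\quad\text{for all }s>0. \tag{1}$$

*Remark.* Suppose that the flow with normal speed exactly $\sqrt\kappa$ has a smooth solution with positive curvatures starting from $\partial\Omega$. This solution is itself a fast contraction. Any fast contraction inside it, run slightly faster, cannot touch it, because at a first contact the inner surface has at least as large a $\kappa$. So $U(x)$ is the time at which the flow passes $x$, and on the swept region
$$|\nabla U|\cdot\max_{|e|=1,\ e\perp\nabla U}\big(-e^{T}D^2U\,e\big)=1 .$$
Theorem 1 does not assume that a smooth solution exists.

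The square root has a simple origin. A pursuer blocks the evader along a tangent plane. Sliding a distance $\ell$ on that plane takes the evader outward by $\kappa\ell^2/2$. Replacing the blocker by one with a better plane concedes a further $s/2$. The least possible rate of loss is therefore
$$\min_{\ell>0}\frac{\kappa\ell^2/2+s/2}{\ell}=\sqrt{s\kappa}.$$
The next three lemmas turn this into a proof.

### A. The evader's strategy

**Lemma 2.** *Let $\Pi$ be a two-dimensional linear subspace and $o\in\Pi$. Let $\rho(y)$ be the distance from $o$ to the orthogonal projection of $y$ onto $\Pi$. Suppose $\rho(x)>0$ and $0<a<\sigma$. Against every separated strategy, the evader has a path from $x$ in $x+\Pi$ on which it is never captured, $\rho$ is nondecreasing, and*
$$t\le\frac{F(\rho(E(t)))-F(\rho(x))}{\sqrt{2a}}+2\rho(E(t))\qquad(t\ge0). \tag{2}$$

*Proof.* Let $\nu=\nabla\rho(E)$, and let $O$ be the open ball of radius $\sigma$ about $E+a\nu$. This ball moves with the evader and contains it. If one pursuer is in the closure of $O$, separation keeps all others out of $O$. The evader repeats a cycle of two straight moves at unit speed.

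*Slide.* If $O$ contains no pursuer, this move is omitted. Otherwise $O$ contains exactly one pursuer $P$. Choose a unit vector $e\in\Pi$ with $e\perp P-E$ and $e\cdot\nu\ge0$. Move in direction $e$ until $P$ first lies on $\partial O$, or forever if it never does. After time $t$, the evader is at distance greater than $t$ from the point where $P$ started, so $P$ cannot capture it. No other pursuer is in $O$. When the slide ends, $O$ contains no pursuer.

*Advance.* Move to the current center of $O$. This takes time $a$. Every pursuer starts at distance at least $\sigma>a$ from that point, so none can intercept the evader.

Each cycle lasts at least $a$, and each decision uses only the past. Hence this defines a path against any nonanticipative strategy.

Consider a slide of length $\ell$ that ends with $\rho=\rho_1$. At time $t$ into the slide, $\rho\dot\rho\ge t$, so $\frac{d}{dt}F(\rho)\ge t/\sqrt{\rho_1}$. The complete cycle raises $F$ by at least
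$$\frac{\ell^2}{2\sqrt{\rho_1}}+a\sqrt{\rho_1}\ \ge\ \ell\sqrt{2a}.$$
This bounds the total length of the slides in completed cycles by the first term of (2). The advances have total length at most $\rho(E(t))$, and so does the slide in the current cycle. $\square$

### B. The pursuers' strategy

The midpoints are arranged in layers at spacing $2\sigma$. One layer at a time blocks the evader, while the next tries to place a midpoint exactly in front of it. The evader can obstruct this replacement, but we show that it gains almost nothing while doing so.

**Lemma 3.** *For $x\in\Omega$, $\liminf_{s\to0}\sqrt s\,T_s(x)\ge U(x)$.*

*Proof.* Take a fast contraction with $K_0\subset\Omega$ and $x\in\operatorname{int}K_\tau$. Let $\psi$ be the function equal to $t$ on $\partial K_t$. The normal speed is $1/|\nabla\psi|$, so
$$|\nabla\psi|\sqrt\kappa\le1. \tag{3}$$
Fix $\varepsilon\in(0,1)$ and a large number $M$, and put $\gamma=\sigma^{1/6}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\sigma\to0$, with constants that depend only on the contraction, $\varepsilon$, and $M$.

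**The formation.** Divide the region into *blocks* $K'\setminus K$, where $K=K_t$ and $K'=K_{t-M\sigma}$ for $t=\tau,\tau-M\sigma,\dots$. There are $\lfloor\tau/(M\sigma)\rfloor$ blocks, each with its own pursuers. We describe one block.

Let $D$ be the signed distance to $\partial K$, positive outside. It is convex and 1-Lipschitz. It is smooth, with uniformly bounded derivatives, in a neighborhood of $\partial K$ of fixed size. There we write $\nu=\nabla D$ and $\Theta=I-\nu\nu^T$. Layer $j\ge1$ is built on the surface $S_j=\{D=2j\sigma\}$.

- *Entrance layers, $j\le q$.* Take a maximal subset of $\partial K$ with mutual distances at least $\sigma$. Color it with $q=q(n)$ colors so that points of the same color are at least $10\sigma$ apart. To a point $p$ of color $j$, assign the flat disk of radius $2\sigma$ that is centered at $p+2j\sigma\nu(p)$ and tangent to $S_j$. One midpoint follows the projection of $E$ onto this disk. The center of the disk is called its *base point*. For large $M$, all disks lie in $K'$, at distance at least $\sigma$ from $\partial K'$.
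- *Working layers, $j>q$.* Consider the part of $S_j$ that lies in $K'$ at distance at least $\sigma$ from $\partial K'$. Midpoints wait at rest at a maximal subset of it with mutual distances at least $2\sigma$.

**The play.** The block becomes active when the evader first reaches $\partial K$, say at $y$. Set
$$L=(1-\varepsilon)\sqrt{\frac{2\sigma}{\kappa(y)}},\qquad J=\Big\lfloor\frac{M}{2|\nabla\psi(y)|}\Big\rfloor-2 .$$
Near $y$ the block has thickness $M\sigma/|\nabla\psi(y)|+o(\sigma)\ge(2J+4)\sigma-o(\sigma)$. Hence:

$(\ast)$ Every point within $3\gamma^2$ of $y$ with $D\le(2J+1)\sigma$ lies in $K'$, at distance at least $\sigma$ from $\partial K'$.

The block stays active for a time $(J-q)L=O(\gamma^3)$, after which all its midpoints stop. During this time $|E-y|=O(\gamma^3)$.

Let $\chi:\mathbb R^n\to[0,1]$ be $\gamma^{-2}$-Lipschitz, equal to one within $\gamma^2$ of $y$ and to zero beyond $2\gamma^2$. While the block is active, each layer either rests or moves according to
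$$\dot m=\chi(z)\,\Theta(z)B\,\Theta(z)\,\dot E. \tag{4}$$
Here $z$ is the base point of $m$, and $B$ is an orthogonal projection common to the layer. Lemma 1(b) allows this motion.

Call a midpoint *docked* if $\chi(z)=1$ and $m-E$ is a positive multiple of $\nu(z)$. A layer *holds* when it uses (4) with $B=I$ and fixed base points. A docked midpoint in a holding layer remains docked until capture, since $\dot m-\dot E$ is parallel to $\nu(z)$.

Some colored point is within $\sigma$ of $y$, and its midpoint is docked when the block becomes active. Its layer starts to hold. In general, a layer that starts to hold at time $t_1$ continues until the next layer docks, and then stops for good. Put
$$w(t)=\Theta(y)\big(E(t)-E(t_1)\big).$$

From time $t_1+L$ onward, the first unused working layer, say layer $j$, tries to dock. It acts in steps of duration $\gamma^4$. At the start of each step it does the following.

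1. Set its base points equal to the current positions of its midpoints.
2. Choose a unit vector $g\perp\nu(y)$ with $w=|w|g$. Let $z^*$ be the point of $S_j$ near $y$ with $\Theta(y)(z^*-E)=\gamma^5g$.
3. Select a midpoint $m$ of the layer within $4\sigma$ of $z^*$. With $z$ its base point, write $\Theta(z)(m-E)=\alpha d$, where $\alpha>0$ and $|d|=1$.
4. Move by (4) with $B=I-dd^T$.

During the step, $m-E$ stays in the span of $\nu(z)$ and $d$. Its $d$-component is $\alpha-d\cdot\Delta E$, where $\Delta E$ is the evader's displacement since the step began. If this component vanishes, the layer at once starts to hold, keeping its base points. We check in (iv) below that $m$ is then docked.

Each layer holds for at least time $L$ before the next is engaged. Therefore only layers with $j\le J$ are used.

**Verification.** The following facts hold up to capture, by induction over the steps.

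*(i) The midpoint $m$ exists.* A step moves the layer by the map $z\mapsto z+\chi(z)\Theta(z)B\Theta(z)\Delta E$. This map differs from the identity by an $O(\gamma^2)$-Lipschitz map, so it is a homeomorphism of $\mathbb R^n$. The displacement is tangent to a level set of $D$, so it raises $D$ by an amount between $0$ and $O(\gamma^8)$.

There are $O(\gamma^{-1})$ steps. Their composition changes distances by a factor $1+O(\gamma)$, moves points by $O(\gamma^3)$, and raises $D$ by $O(\gamma^7)=o(\sigma)$. The preimage of $z^*$ is thus within $O(\gamma^3)$ of $y$ and within $o(\sigma)$ of $S_j$. By $(\ast)$ and maximality, it is within $3\sigma$ of the initial position of a midpoint. That midpoint is now within $4\sigma$ of $z^*$.

*(ii) While a layer holds, $|w|\le(1+o(1))L$.* This is clear until time $t_1+L$. At the start of a later step, both $|z-y|$ and $|m-E|$ are $O(\gamma^3)$. Hence $\alpha d=\gamma^5g+O(\gamma^6)$, which gives $0<\alpha=O(\gamma^5)$ and $d=g+O(\gamma)$.

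Until docking we have $d\cdot\Delta E\le\alpha$, and so $g\cdot\Delta E\le O(\gamma^5)$. Since $|w|=O(\gamma^3)$, the step raises $|w|^2$ by at most
$$2|w|\,O(\gamma^5)+\gamma^8=O(\gamma^8).$$
All steps together raise it by $O(\gamma^7)=o(L^2)$.

*(iii) Layer $j$ always lies in $\{2j\sigma\le D\le(2j+1)\sigma\}$.* Before the layer holds, its midpoints and base points satisfy $2j\sigma\le D\le2j\sigma+o(\sigma)$. This follows from (i) for working layers, and from the size of the disks for entrance layers.

While the layer holds, each moving midpoint stays in the tangent plane at its base point $z$. Since $\|\Theta(z)-\Theta(y)\|=O(\gamma^2)$, (ii) shows that its distance from $z$ is at most $(1+o(1))L$. Near $y$, the Hessian of $D$ lies between $0$ and $(\kappa(y)+o(1))I$. Thus
$$0\le D(m)-D(z)\le(1+o(1))\tfrac12\kappa(y)L^2=\big((1-\varepsilon)^2+o(1)\big)\sigma ,$$
which proves (iii).

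*(iv) The evader stays in $\operatorname{int}K'$ while the block is active.* Suppose layer $j$ holds with docked midpoint $m$. Near $y$, the function $D$ increases in the direction $\nu(z)$. Hence $D(E)<D(m)\le(2j+1)\sigma$, and $(\ast)$ applies. The next layer has $D\ge(2j+2)\sigma>D(E)$. So when its $d$-component vanishes, the remaining normal component is positive, and its selected midpoint is docked.

*(v) The strategy is separated.* Different layers of a block are at least $\sigma$ apart by (iii). By construction and $(\ast)$, the block's midpoints stay in $K'$ at distance at least $\sigma$ from $\partial K'$, while those of later blocks stay outside $K'$.

Within a layer, the matrix in (4) is an $O(\gamma^{-2})$-Lipschitz function of the base point, and the motion lasts $O(\gamma^3)$. Distances in a working layer start at $2\sigma$ or more and change by a factor $1+O(\gamma)$. In an entrance layer, two base points are at a distance $\ell\ge10\sigma$, because moving outward along the normals of a convex body does not decrease distances. Their midpoints remain at least $\ell-4\sigma-O(\gamma\ell)\ge\sigma$ apart.

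**The delay.** By (iv), crossing a block takes time at least $(J-q)L$. By (3),
$$\sqrt s\,(J-q)L\ \ge\ (1-\varepsilon)\frac{2\sigma}{\sqrt{\kappa(y)}}\Big(\frac M{2|\nabla\psi(y)|}-q-3\Big)\ \ge\ (1-\varepsilon)(M-C)\sigma ,$$
where $C$ depends only on the contraction. Summing over the blocks gives
$$\liminf_{s\to0}\sqrt s\,T_s(x)\ge(1-\varepsilon)(1-C/M)\tau .$$
Let $M\to\infty$ and $\varepsilon\to0$, and take the supremum over contractions. $\square$

### C. The two strategies match

**Lemma 4.** *For $x\in\Omega$, $\limsup_{s\to0}\sqrt s\,T_s(x)\le U(x)$.*

*Proof.* Define
$$\bar U(y)=\limsup_{s\to0,\ y'\to y}\sqrt s\,T_s(y').$$
This function is upper semicontinuous, vanishes outside $\overline\Omega$, and is bounded by Lemma 2. We construct a fast contraction from its superlevel sets. Put the origin at $x$, and assume that $t_*=\bar U(0)>0$, since otherwise there is nothing to prove.

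**Step 1: a consequence of Lemma 2.** Let $\Pi$ and $\rho$ be as in that lemma, let $\rho(y_1)>0$, and let $\delta>0$. We claim that some $y\in y_1+\Pi$ satisfies
$$|y-y_1|=\delta,\qquad\rho(y)\ge\rho(y_1),\qquad \bar U(y)+F(\rho(y))\ge\bar U(y_1)+F(\rho(y_1)). \tag{5}$$

Choose $s\to0$ and $y'\to y_1$ realizing $\bar U(y_1)$, together with strategies that guarantee a delay of at least $T_s(y')-1$. Follow the path of Lemma 2, with $2a/s\to1$, until the time $t'$ when it reaches a point $y''$ at distance $\delta$ from $y'$. The continuation of the strategy from that time is again separated, so $T_s(y')-1\le t'+T_s(y'')$. Multiply by $\sqrt s$, use (2), and pass to a convergent subsequence of the points $y''$. This gives (5).

**Step 2: comparison with a linear equation.** For $0<t\le t_*$, let
$$h(t,\xi)=\max\{y\cdot\xi:\ \bar U(y)\ge t\}.$$
This is a support function in $\xi$. It is nonincreasing in $t$ and lies between $0$ and the support function $h_\Omega$ of $\Omega$.

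Let $\xi(\theta)$ be a unit-speed great circle, spanning a plane $\Pi$, and let $b>0$. We claim that, for $0<t_0\le t\le t_*$, the function $h(t,\xi(\theta))$ is at most the periodic solution of
$$\Gamma_t=\tfrac12b^3(\Gamma_{\theta\theta}+\Gamma)-\tfrac32b,\qquad\Gamma(t_0,\theta)=h(t_0,\xi(\theta)). \tag{6}$$

By approximation, we may take smooth and strictly larger initial data, and add a constant $\eta>0$ to the right side of the equation. Suppose the claim fails for this $\Gamma$. By compactness there is a first time $t_1>t_0$ at which some $y_1$ and $\theta_1$ satisfy $\bar U(y_1)\ge t_1$ and $y_1\cdot\xi(\theta_1)\ge\Gamma(t_1,\theta_1)$.

Since $h$ is nonincreasing in $t$, we still have $h\le\Gamma$ on $[t_0,t_1]$. Thus $\Gamma(t_1,\theta)-y_1\cdot\xi(\theta)$ has minimum zero at $\theta_1$. It follows that
$$\lambda:=(\Gamma_{\theta\theta}+\Gamma)(t_1,\theta_1)\ge0 .$$
For $\rho_1$ slightly larger than $\lambda$,
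$$-\Gamma_t(t_1,\theta_1)<\tfrac32b-\tfrac12b^3\rho_1\le\rho_1^{-1/2}. \tag{7}$$
The last inequality follows by maximizing over $b$.

Choose $o\in\Pi$ so that $y_1$ projects to $o+\rho_1\xi(\theta_1)$. Apply (5) with small $\delta$, and write the projection of the resulting point $y$ as $o+\rho\,\xi(\theta)$. Then $\rho\ge\rho_1$, and $(\rho,\theta)$ is close to $(\rho_1,\theta_1)$ but different from it. Also
$$\bar U(y)\ge t:=t_1-F(\rho)+F(\rho_1)\in(t_0,t_1].$$
Therefore $y\cdot\xi(\theta)\le\Gamma(t,\theta)$, that is,
$$\rho\le\big[\Gamma(t_1,\theta)-o\cdot\xi(\theta)\big]+\big[\Gamma(t,\theta)-\Gamma(t_1,\theta)\big].$$

At $\theta_1$, the first bracket has value $\rho_1$, derivative zero, and second derivative $\lambda-\rho_1<0$. It is therefore at most $\rho_1$, with strict inequality if $\theta\ne\theta_1$. By (7) and the bound $t_1-t\le\sqrt\rho\,(\rho-\rho_1)$, the second bracket is at most $\rho-\rho_1$, with strict inequality if $\rho\ne\rho_1$. We obtain $\rho<\rho$, and this contradiction proves the claim.

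**Step 3: smoothing.** We use rotational averaging of support functions [14]. Let $\tilde h(t,\xi)$ be the average of $h(t+u,Q\xi)$ over $u\in(0,\varepsilon)$ and over rotations $Q$ within $\varepsilon$ of the identity, with smooth probability densities. For $0<t<t_*-\varepsilon$ this is a support function, and it is smooth in $t$ and in $\xi\ne0$.

The solution of (6) is an affine function of its initial data, and Step 2 holds for every great circle and starting time. Hence the comparison also holds for $\tilde h$. Differentiating it at $t=t_0$ gives
$$-\tilde h_t(t,\xi)\ \ge\ \tfrac32b-\tfrac12b^3\,e^TD^2_\xi\tilde h(t,\xi)\,e$$
for all $b>0$ and all orthonormal $\xi,e$. Maximizing over $b$ shows that
$$e^TD^2_\xi\tilde h\,e>0,\qquad-\tilde h_t\ge\big(e^TD^2_\xi\tilde h\,e\big)^{-1/2}.$$
The eigenvalues of $D_\xi^2\tilde h$ on $\xi^\perp$ are the principal radii of curvature, and $-\tilde h_t$ is the inward normal speed. So $\tilde h$ defines a fast contraction on $[\varepsilon,t_*-2\varepsilon]$.

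Since $\tilde h$ is nonnegative and strictly decreasing in $t$, the last body contains the origin in its interior. On unit vectors, $\tilde h\le h_\Omega+O(\varepsilon)$. Scaling space by a factor $\mu=1-O(\varepsilon)$ places all the bodies inside $\Omega$, and scaling time by $\mu^{3/2}$ preserves the speed condition. Hence $U(x)\ge\mu^{3/2}(t_*-3\varepsilon)$. Let $\varepsilon\to0$. $\square$

*Proof of Theorem 1.* Finiteness follows from Lemma 2, and the limit from Lemmas 3 and 4. The midpoints in Lemma 3 lie in $\Omega$ and are at least $\sigma$ apart, so there are $O(s^{-n})$ of them.

For the ball, concentric spheres with $\dot\rho=-\rho^{-1/2}$ give $U(x)\ge F(R)-F(|x|)$. Apply Lemma 2 with $x\in\Pi$, $o=0$, and $a\to\sigma$; if $x=0$, let $o\to0$ instead. This gives $T_s(x)\le(F(R)-F(|x|))/\sqrt s+2R$, and (1) follows. $\square$

## IV. The Barrier Surface

We now take an arbitrary closed target $G$ and a fixed $s$.

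**Definition 2.** The *hull* $\widehat G$ is the smallest closed set that contains $G$ and contains the segment between any two of its points at distance less than $s/2$.

**Theorem 2.** *The connected components of $\widehat G$ are closed convex sets at mutual distance at least $s/2$.*

*(a) If $x\notin\widehat G$, a separated team with one suitably placed pursuer per component wins.*

*(b) If $x$ lies in the relative interior of a component, the evader wins against every separated team.*

Thus $\partial\widehat G$ is the Barrier surface. The only points left undecided lie on the relative boundaries of the components, which form a null set.

*Proof.* Two points of $\widehat G$ at distance less than $\sigma$ belong to the same component. The intersection of $\widehat G$ with any ball of diameter less than $\sigma$ is convex. The Tietze-Nakajima theorem [15] states that a closed, connected, locally convex subset of $\mathbb R^n$ is convex. This proves the first assertion.

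(a) Let each midpoint be the projection of $E$ onto its component, as in Lemma 1(a). The midpoints stay at least $\sigma$ apart, and the evader is captured as soon as it touches $\widehat G$.

(b) Let $G_0=G$. Let $G_{k+1}$ be the union of the segments $[u,v]$ with $u,v\in G_k$ and $|u-v|<\sigma$. We show by induction that an uncaptured evader in $G_k$ wins.

Suppose that $E$ lies strictly between such points $u,v\in G_k$. The closed balls about $u$ and $v$ that pass through $E$ meet only at $E$. If each contained a pursuer, these would be two different pursuers, at distance at most
$$|E-u|+|u-v|+|v-E|=2|u-v|<s .$$
So one of the balls contains no pursuer. The evader runs to its center and arrives in $G_k$ uncaptured. This completes the induction.

The set $W=\bigcup_kG_k$ contains the segment between any two of its points at distance less than $\sigma$, and so does its closure. Hence $\overline W=\widehat G$. A point in the relative interior of a component therefore lies in a simplex of diameter less than $\sigma$ with vertices in $W$. Such a simplex is contained in $W$. $\square$

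**Corollary 1.** *If $G$ is connected, then for every $s>0$ the hull $\widehat G$ is the closed convex hull of $G$. One suitably placed pursuer wins if the evader starts outside it. No separated team wins if the evader starts in its relative interior.* $\square$

### A. Protecting a Plane in 3-D

Let $G$ be the horizontal plane through the origin, let $e_z$ be the upward unit vector, and let the evader start above $G$. Call a position of three pursuers *nondegenerate* if the vectors $X_i=P_i(0)-E(0)$ are linearly independent and $-e_z$ is a combination of them with positive coefficients. The evader's dominance region is then a cone whose vertex is its lowest point. The height $V$ of the vertex is the Value found in [6].

**Theorem 3.** *(a) For each nondegenerate position there are $C,s_0>0$ such that, for $s<s_0$, a separated strategy keeps the evader at height at least $V-Cs$ until capture.*

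*(b) Suppose that a finite team, from any initial position, follows a state-feedback law $\dot P_i=f_i(E,P_1,\dots,P_N)$ that is continuous at every state without capture. If the resulting strategy is separated, the evader wins.*

*Proof.* (a) For a constant $k$ chosen below, introduce virtual pursuers $Q_i=P_i+iks\,e_z$, $i=1,2,3$. Let $Q_i$ move as the mirror image of $E$ in the plane that bisects $Q_i(0)$ and $E(0)$. Until the evader reaches one of these three planes,
$$P_i-E=-iks\,e_z+\alpha_i(X_i+iks\,e_z),\qquad\alpha_i>0 .$$

By nondegeneracy, the horizontal parts of any two $X_i$ are linearly independent. So the horizontal distance between $P_i$ and $P_j$ is at least $c_0(\alpha_i+\alpha_j)$ for some $c_0>0$. If $3ks\le1$, their vertical distance is at least $ks-C_0(\alpha_i+\alpha_j)$, where $C_0=1+\max|X_i|$. With $k=1+C_0/c_0$, one of these two distances is at least $s$.

During this phase the evader stays in an $O(s)$ perturbation of the original cone. For small $s$, the lowest point of the perturbed cone is its vertex, at height $V+O(s)$.

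If the evader reaches the $i$th bisecting plane, then $P_i$ is directly below it at distance $iks$. From then on, all three pursuers use the evader's velocity with its vertical component reversed. Their mutual distances stay fixed, and $P_i$ captures the evader if it descends by $iks/2$.

(b) The evader uses the cycles of Lemma 2 with $\nu=-e_z$, allowing slides in any direction perpendicular to $P-E$. If $P-E$ is not vertical, it chooses a strictly descending one.

If $P-E$ is vertical, the evader first moves briefly with a horizontal velocity different from the horizontal part of $P$'s current velocity. By continuity of the feedback, after a short enough time no capture has occurred, $P$ is still in $O$, and $P-E$ is not vertical.

Every slide now descends, and every advance descends by $a$. Either some slide reaches the plane, or finitely many advances do. $\square$

### B. Capture Radius and Future Work

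Confinement also fails for small positive capture radii.

**Corollary 2.** *Suppose capture occurs at distance $r$, where $0<r<s/8$, and all pursuers start at distance at least $s/4$ from the evader. Then the evader can leave any ball of radius $R<s^3/(256r^2)$ uncaptured, against every separated team.*

*Proof.* After moving and enlarging the ball slightly, we may assume that its center is the origin and $E(0)\ne0$. Use the cycles of Lemma 2 with $\nu=E/|E|$ and $a=s/4$. Pursuers outside $O$, and all pursuers during an advance, are at distance at least $s/4$ from the evader.

Tilt each slide direction away from $P$ by the angle $\theta$ with $\sin\theta=8r/s$. For the tilted direction $e$, we have $e\cdot(E-P)\ge2r$ at the start, and this quantity cannot decrease. So the slide is safe.

Since $e\cdot\nu\ge-\sin\theta$ at the start, the slide reduces $|E|$ by at most $R(1-\cos\theta)\le64Rr^2/s^2<s/4$. The advance adds $s/4$. Thus every cycle gains a fixed amount, and an endless slide also leaves the ball. $\square$

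We do not know whether the order $s^3/r^2$ is sharp. Theorem 1 also leaves open the best delay for a team of fixed size, and the limit for nonconvex regions.

## V. Examples

*Example 1. Three pursuers and a plane.* Take the positions used in [6]:
$$P_1=(9.5,-3,1.4),\quad P_2=(2.5,1.2,1.8),\quad P_3=(6.8,8,2.3),\quad E=(4.76,0,5.15).$$
They are nondegenerate, and $V=1.195$. By Theorem 3(a), a separated team guarantees the height $1.195-O(s)$. Pursuers that may collide can do more, since mirror strategies confine the evader to its dominance cone. The complement of the open cone is connected and has convex hull $\mathbb R^3$. By Corollary 1, no separated team of any size can confine the evader to the cone.

*Example 2. Walls and terrain.* An evader between two parallel planes can be kept from both exactly when their distance is at least $s/2$. If the target is the ground below the graph of a continuous, doubly periodic function, its hull is the half-space below the highest summits. An evader that starts below that level wins against every separated team, however shallow the valleys are.

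*Example 3. A spherical region.* Let the evader start at the center of a ball of radius $1$ km, and let $s=1$ m. Four pursuers that may collide can confine it forever, by mirroring it in the faces of an inscribed tetrahedron. By (1), the evader escapes any separated team after flying less than $23.1$ km. The leading term of the optimal delay corresponds to $21.1$ km.

## VI. Conclusions

With equal speeds and point capture, the dominance-region solution relies on pursuers being allowed to meet. A separated team of unrestricted size protects a hull with convex components, and can only delay an evader that it surrounds. For bounded convex regions and small separation, that delay is given to leading order by a curvature flow. A plane is convex, so it can still be protected with a small loss in the Value, but a finite separated team cannot do so by continuous state feedback.
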